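# The Limits of Subgraph Counting: Kelly's Conjecture for Degree-Labeled and Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large the counted substructures have to be before a subgraph-counting Graph Neural Network (GNN) distinguishes all graphs on $n$ nodes. Earlier answers depend on the reconstruction conjecture, or on Kelly's conjecture that for every $\ell$, all large graphs are determined by their subgraphs on $n-\ell$ nodes. We prove that Kelly's conjecture holds when each node is labeled with its degree, which a GNN computes in one round. In fact, $\ell$ can be as large as $2^{c\sqrt{\log n}}$. On regular graphs the labels carry no information, so we obtain Kelly's conjecture in its original form for regular graphs of arbitrary degree. This was open even for $\ell=2$. We also show that $\ell$ can be linear in $n$ for connected regular graphs of fixed degree, but not for all graphs.

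## 1 Introduction

Standard GNNs are at most as expressive as the Weisfeiler-Leman test ($1$-WL). For instance, they cannot separate two regular graphs of the same size and degree. A common remedy is to count substructures and to hand these counts to the network. Papp and Wattenhofer [20] organize this approach into a hierarchy $S_k$, where all connected patterns on at most $k$ nodes are counted, and compare it to other GNN extensions.

They also ask where the hierarchy reaches its limit, and give examples in which a single node needs $k\ge n-O(1)$ to identify its graph [20, Theorem 6.9]. At the level of whole graphs, the corresponding question runs into a classical open problem. Bouritsas et al. [3] show that subgraph counting with $k=n-1$ is universal *if* the reconstruction conjecture holds. Going further below $n$ leads to the following conjecture, which goes back to Kelly [9, 15].

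**Kelly's conjecture.** *For every $\ell$, every sufficiently large $n$-node graph is determined by the multiset of its induced subgraphs on $n-\ell$ nodes.*

A GNN has one resource that this setting lacks: after one round of message passing, each node knows its degree in the whole graph. For $\ell=1$, these labels make reconstruction trivial, since they reveal the neighbors of the missing node. For $\ell\ge2$, they only reveal how many edges each node has lost, and not how these edges are distributed among the missing nodes. On regular graphs they reveal nothing new. Are degree labels nevertheless enough?

We show that they are. Our main contributions are the following.

- As our main result, we prove that every large graph is determined by its degree-labeled subgraphs on $n-\ell$ nodes, for all $\ell\le 2^{c\sqrt{\log n}}$. Hence subgraph counting with degree features is unconditionally universal at a level $k=n-\omega(1)$.
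- We deduce Kelly's conjecture, without labels, for all regular graphs. For large graphs, this answers Mohar's question of whether regular graphs can be reconstructed after deleting two nodes (see [12, 13]).
- For connected regular graphs of fixed degree $d\ge3$, we show that subgraphs on $(1-c_d)n$ nodes suffice.
- We show that for general graphs, no fixed fraction of the nodes can be omitted, even with degree labels.

We do not prove the unlabeled conjecture for general graphs. Our results concern expressiveness rather than efficiency, and we make no attempt to optimize the constants.

## 2 Related Work

Subgraph counts were introduced as GNN features in [3]. Cotta et al. [6] build GNNs directly on the multiset of $k$-node subgraphs, and relate their expressiveness to reconstruction conjectures. Arvind et al. [1] study what remains reconstructible when these subgraphs are only known up to $1$-WL.

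Kelly's conjecture is surveyed in [13]. It is known for almost all graphs [16], for graphs of maximum degree $2$ [22], and for trees [7]. For regular graphs of degree at least $3$, the results we are aware of only reach $\ell=2$, and only cover special cases such as $3$-regular graphs [12] and strongly regular graphs [24]. In the opposite direction, Nýdl [18] shows that for every $q<1$, the subgraphs on $qn$ nodes do not determine all graphs. Recently, Ivanov [8] constructed non-isomorphic graphs that share almost all of their node-deleted subgraphs. Note that our labels differ from those in degree-associated reconstruction [21], where only the degree of the deleted node is given.

Our proof uses several classical ideas. The signed counting of copies and the halving argument come from the work of Lovász [14] and Müller [17] on edge reconstruction. Lemma A.1 uses Terracini's description of tangent spaces to secant varieties [23]. Separating nodes by a random sample goes back to Babai [2]. The new ingredient is that degree labels force a *superexponential* number of ways to complete a subgraph, whereas the Lovász–Müller method only yields exponentially many.

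## 3 Subgraph-counting GNNs

### 3.1 Graphs and decks

Our graphs are simple and undirected, have $n$ nodes, and have no input features. Logarithms are to base $2$. The *$k$-deck* of $G$ is the multiset of its induced subgraphs on $k$ nodes, up to isomorphism. In the *labeled $k$-deck*, each node of each subgraph is also labeled with its degree in $G$, and isomorphisms must preserve the labels.

### 3.2 $S_k$ and $S_k^+$: Counting with and without degrees

In $S_k$, each node is told how many induced copies of each connected pattern on at most $k$ nodes contain it. A standard GNN then runs on these features [20]. We define $S_k^+$ in the same way, except that the nodes first compute their degrees, and the patterns are counted with these labels.

We consider graph classification. A readout that sums over all nodes recovers the total count of each connected pattern. By the following standard fact (cf. [11]), this is the same as knowing the deck.

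**Lemma 3.1.** *The labeled $k$-deck determines the counts of all labeled induced subgraphs on at most $k$ nodes. Conversely, it is determined by the counts of the connected ones. The same holds without labels.*

*Proof.* The first claim holds because each set of $j\le k$ nodes lies in $\binom{n-j}{k-j}$ sets of size $k$. For the second, we use induction on the number of components of a pattern $J$. The product of the counts of its components is a number of tuples of node sets. The union of such a tuple induces either $J$, or a pattern with fewer components and no more nodes. This gives a linear equation in which the count of $J$ has a positive coefficient. ∎

## 4 Discussion of switches

Assume that $G$ and $H$ are non-isomorphic graphs on the node set $V$ with the same labeled $(n-\ell)$-deck, where $1\le\ell<n$. We call a graph $K$ on $V$ a *copy* if it is isomorphic to $G$ or $H$. Its weight is $\mu(K)=|\mathrm{Aut}(G)|$ in the first case, and $\mu(K)=-|\mathrm{Aut}(H)|$ in the second.

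For $X\subseteq V$, a *completion* of a copy $K$ at $X$ is a copy $K'$ such that $K'-X=K-X$ and every node outside $X$ has the same degree in $K$ and $K'$. A completion that is not isomorphic to $K$ is a *switch*.

**Lemma 4.1.** *All completions of $K$ at $X$ have the same number of edges inside $X$. If $|X|\ge\ell$, then their weights sum to zero. In particular, there is a switch at every set of $\ell$ nodes.*

*Proof.* The graphs $G$ and $H$ have the same degree sequence, and hence the same number of edges. The number of edges with an endpoint outside $X$ is the same in all completions. This gives the first claim.

The total weight of the completions isomorphic to $G$ is the number of bijections $V\to V(G)$ that pull $G$ back to a completion. This is $|X|!$ times the number of label-preserving induced embeddings of $K-X$ into $G$. By Lemma 3.1, we get the same number for $H$. ∎

Intuitively, a counterexample can be rewired anywhere, again and again, without ever leaving two isomorphism classes. To exploit this, we look for many nodes whose removal leaves a connected graph. The following is a weak variant of a result of Kleitman and West [10].

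**Lemma 4.2.** *In a connected graph with at least two nodes, let $a$ be the number of nodes that have degree different from $2$ or are adjacent to such a node. Then some spanning tree has at least $a/14$ leaves.*

*Proof.* Let $T$ be a spanning tree with the maximal number $\lambda$ of leaves. Call a node *special* if its degree in $T$ is not $2$. There are at most $2\lambda$ special nodes, and their degrees in $T$ sum to at most $4\lambda$. Hence at most $14\lambda$ nodes are within $T$-distance $3$ of a special node.

Let $uv$ be an edge outside $T$, and assume that $u$ has $T$-distance at least $3$ from all special nodes. Let the path in $T$ from $u$ to $v$ begin with $u,u_1,u_2$. Replacing $u_1u_2$ by $uv$ turns $u_1$ into a leaf. If $v=u_2$, no leaf is lost. Otherwise, $u_2$ also becomes a leaf, and only $v$ can be lost. Both cases contradict maximality.

So both ends of every non-tree edge are within $T$-distance $2$ of a special node, and all $a$ nodes are within $T$-distance $3$. ∎

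## 5 The limits of subgraph counting

### 5.1 When the degree is fixed

We begin with a special case that shows our main idea.

**Theorem 5.1.** *For every $d\ge3$ there is a $c_d>0$ such that every sufficiently large connected $d$-regular graph is determined by its $(n-\ell)$-deck for all $\ell\le c_dn$.*

*Proof.* Let $G$ be such a graph, and assume that $H\not\cong G$ has the same deck. The $3$-deck determines the sum of the degrees and the sum of their squares. Hence $H$ is also $d$-regular, and Section 4 applies.

By Lemma 4.2, some spanning tree of $G$ has $n/14$ leaves. Among them, select a set $W$ of $t\ge n/(14(d^2+1))$ nodes at pairwise distance at least $3$ in $G$. Then $G-W$ is connected. Up to permuting $W$, a completion at $W$ is a partition of the $dt$ neighbors of $W$ into $t$ blocks of size $d$. Each completion comes from an embedding of $G-W$ into $G$ or $H$, so at most $2nd^n$ partitions occur.

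Now take a completion, and prescribe all but $m\ge2\ell$ of its blocks. Call a further block *available* if it appears in some completion together with the prescribed ones. Join two of the $m$ remaining blocks if an available block meets both. By Lemma 4.1, any $\ell$ of them contain a joined pair, so by Turán's theorem there are at least $m^2/(4\ell)$ joined pairs. Hence at least $m^2/(4\ell d^2)$ blocks are available.

Each partition with the prescribed blocks contains only $m$ available blocks. Prescribing the rarest one therefore divides the number of partitions by at least $m/(4\ell d^2)$, and leaves at least one. Repeating this for all $m>t/2$, we get
$$\left(\frac{t}{8\ell d^2}\right)^{t/2}\le 2nd^n .$$
This is false if $c_d$ is small enough. ∎

### 5.2 When the graph is arbitrary

We now state our main result.

**Theorem 5.2.** *There is a $c>0$ such that for all sufficiently large $n$ and all $\ell\le2^{c\sqrt{\log n}}$, any two $n$-node graphs with the same labeled $(n-\ell)$-deck are isomorphic. In particular, $S_k^+$ distinguishes all non-isomorphic $n$-node graphs for $k\ge n-2^{c\sqrt{\log n}}$.*

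*Proof sketch.* The complete proof is in Appendices A–D. It has three steps.

First, we generalize the counting argument above. We encode the completions as the monomials of a polynomial. The degree labels force this polynomial to vanish to high order on a large variety, and we deduce that it has superexponentially many monomials. As a result, a counterexample has no large set $W$ such that $G-W$ has few automorphisms and tells the nodes of $W$ apart (Appendices A and B).

Second, we show that this forces a very special structure. Almost all nodes fall into large classes of near-twins. Up to complementing the edges between some pairs of classes, the graph essentially consists of long paths, and most pieces of these paths are repeated many times (Appendix C).

Third, we delete $\ell$ random nodes from such a graph. Each gap can be filled in by consulting the other occurrences of the path that leads to it. So there is no switch at these nodes, which contradicts Lemma 4.1 (Appendix D). ∎

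**Corollary 5.3.** *For $n$ and $\ell$ as in Theorem 5.2, every regular $n$-node graph is determined by its unlabeled $(n-\ell)$-deck, and hence by $S_{n-\ell}$. The same holds for every graph in which distinct degrees differ by more than $\ell$.*

*Proof.* As before, a graph with the same deck as a regular graph is regular of the same degree, so the labels are constant. For the second claim, the degree sequence is determined by the $k$-deck whenever $k\ge\sqrt{2n\log(2n)}$ [7]. Each node loses at most $\ell$ edges in a subgraph from the deck, so its original degree can be read off. ∎

### 5.3 When counting is not enough

Finally, the linear bound of Theorem 5.1 does not extend to all graphs. Without labels, this is Nýdl's theorem [18] (see also [19]). We check that degree labels do not remove the obstruction.

**Theorem 5.4.** *For every $q<1$, there are arbitrarily large non-isomorphic $n$-node graphs with the same labeled $\lceil qn\rceil$-deck.*

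*Proof.* Fix $r\ge3$ with $1-1/r>q$. Every finite permutation group is induced on an invariant node set by the automorphism group of some graph [4]. Let $B$ be such a graph for the alternating group on $r$ nodes $p_1,\dots,p_r$. We can assume that $B$ is connected with minimum degree at least $2$, by complementing it if necessary and attaching a triangle to each node.

For a permutation $\pi$, let $G_\pi$ arise from $B$ by attaching a pendant path of $m+\pi(i)$ nodes to each $p_i$. The graphs $G_\pi$ form exactly two isomorphism classes, according to the sign of $\pi$.

A connected node set that meets $B$ is described by its part in $B$ and the number of nodes it takes from each path. If it has at most $(r-1)m$ nodes, then it takes at most $m$ nodes from at least two of the paths. Exchanging the lengths of the first two such paths changes the sign of $\pi$, but not the labeled subgraph. Sets within a single path contribute equally for all $\pi$. By Lemma 3.1, the two classes have the same labeled $(r-1)m$-deck. Since $n\le |V(B)|+rm+r^2$, the claim follows for large $m$. ∎

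Thus the number of nodes that can be omitted from all graphs is at least $2^{c\sqrt{\log n}}$, and is $o(n)$. Its exact order remains open.

## References

[1] V. Arvind, J. Köbler, O. Verbitsky. On the expressibility of the reconstructional color refinement. arXiv:2406.09351, 2024.

[2] L. Babai. On the order of uniprimitive permutation groups. *Annals of Mathematics* 113, 1981.

[3] G. Bouritsas, F. Frasca, S. Zafeiriou, M. M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. arXiv:2006.09252, 2020.

[4] I. Z. Bouwer. Section graphs for finite permutation groups. *J. Combin. Theory* 6, 1969.

[5] T. M. Cover, J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[6] L. Cotta, C. Morris, B. Ribeiro. Reconstruction for powerful graph representations. *NeurIPS*, 2021.

[7] C. Groenland, T. Johnston, A. Scott, J. Tan. Reconstruction from smaller cards. arXiv:2103.13359.

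[8] S. Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930, 2026.

[9] P. J. Kelly. A congruence theorem for trees. *Pacific J. Math.* 7, 1957.

[10] D. J. Kleitman, D. B. West. Spanning trees with many leaves. *SIAM J. Discrete Math.* 4, 1991.

[11] W. L. Kocay. Some new methods in reconstruction theory. *Combinatorial Mathematics IX*, 1982.

[12] A. V. Kostochka, M. Nahvi, D. B. West, D. Zirlin. 3-regular graphs are 2-reconstructible. *European J. Combin.* 91, 2021.

[13] A. V. Kostochka, D. B. West. On reconstruction of graphs from the multiset of subgraphs obtained by deleting $\ell$ vertices. *IEEE Trans. Inform. Theory* 67, 2021.

[14] L. Lovász. A note on the line reconstruction problem. *J. Combin. Theory Ser. B* 13, 1972.

[15] B. Manvel. Some basic observations on Kelly's conjecture for graphs. *Discrete Math.* 8, 1974.

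[16] V. Müller. Probabilistic reconstruction from subgraphs. *Comment. Math. Univ. Carolinae* 17, 1976.

[17] V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2 n$ edges. *J. Combin. Theory Ser. B* 22, 1977.

[18] V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Math.* 108, 1992.

[19] V. Nýdl. Graph reconstruction from subgraphs. *Discrete Math.* 235, 2001.

[20] P. A. Papp, R. Wattenhofer. A theoretical comparison of graph neural network extensions. arXiv:2201.12884, 2022.

[21] S. Ramachandran. On a new digraph reconstruction conjecture. *J. Combin. Theory Ser. B* 31, 1981.

[22] H. Spinoza, D. B. West. Reconstruction from the deck of $k$-vertex induced subgraphs. *J. Graph Theory* 90, 2019.

[23] A. Terracini. Sulle $V_k$ per cui la varietà degli $S_h$ $(h+1)$-seganti ha dimensione minore dell'ordinario. *Rend. Circ. Mat. Palermo* 31, 1911.

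[24] D. B. West, X. Zhu. 2-reconstructibility of strongly regular graphs and 2-partially distance-regular graphs. *Graphs Combin.* 39, 2023.

## A Polynomials with many monomials

Throughout the appendices, $n$ is sufficiently large, $c=10^{-6}$, and $\ell=\lfloor2^{c\sqrt{\log n}}\rfloor$. In particular, $\ell\ge\log(4n)$ and $\ell=n^{o(1)}$. By Lemma 3.1, it suffices to prove Theorem 5.2 for this $\ell$.

Let $Y\subseteq\{0,1\}^I$ for a finite set $I$. We consider real polynomials in variables $z_y$ with $y\in Y$. For $b\in\mathbb R^I$, let $b^y=\prod_{v:y_v=1}b_v$ and
$$\partial_b=\sum_{y\in Y}b^y\,\frac{\partial}{\partial z_y}.$$
We say that $P$ is *$q$-null* if $\partial_b^{\,q}P=0$ for all $b$. The factors of a monomial are always counted with multiplicity.

**Lemma A.1.** *Let $P\neq0$ be homogeneous and $q$-null, and let $\rho$ be a positive integer. Then there is a set $Y'\subseteq Y$ without $\rho$ affinely independent vectors, and a monomial of $P$ with at most $q|Y|/\rho$ factors outside $Y'$.*

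*Proof.* Let $\mathcal L$ be the space of polynomials in $b$ spanned by the monomials $b^y$, $y\in Y$. Suppose that at some point, the vanishing of the value and the gradient imposes at least $\rho$ independent conditions on $\mathcal L$. Then we replace $\mathcal L$ by the subspace where these conditions hold, and repeat. The process stops after selecting points $b_1,\dots,b_s$ with $s\le|Y|/\rho$. Let $Y'$ be the set of lexicographically leading exponents of the nonzero elements of the final space $\mathcal L$.

Assume that $y_1,\dots,y_\rho\in Y'$ are affinely independent, and let $g_i\in\mathcal L$ have leading term $b^{y_i}$. Consider the matrix with rows $\big(g_i,(b_v\,\partial g_i/\partial b_v)_{v\in I}\big)$. In each $\rho\times\rho$ minor, the coefficient of $\prod_i b^{y_i}$ is the corresponding minor of the matrix with rows $(1,y_i)$. One of these is nonzero. Hence some point imposes $\rho$ independent conditions on $\mathcal L$, a contradiction.

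Now let $p(b)=(b^y)_{y\in Y}$. Consider a vector that is orthogonal to all $p(b_i)$, to all partial derivatives of $p$ at the $b_i$, and to the unit vectors of $Y'$. It is the coefficient vector of an element of $\mathcal L$ with no exponent in $Y'$, so it is zero. Therefore the map
$$(\alpha_1,\dots,\alpha_s,\ b_1,\dots,b_s,\ z')\ \mapsto\ \sum_i\alpha_i\,p(b_i)+z',\qquad z'\in\mathbb R^{Y'},$$
has a surjective differential at the selected points with $\alpha_i=1$. Its image thus has nonempty interior, and $P$ does not vanish on it.

So for suitable $b_1,\dots,b_s$, the expression $P(\sum_i\alpha_ip(b_i)+z')$ is a nonzero polynomial in $(\alpha,z')$, homogeneous of degree $\deg P$. Since $P$ is $q$-null, its degree in each $\alpha_i$ is less than $q$. Its degree in $z'$ is therefore at least $\deg P-sq$, and $P$ has a monomial with this many factors in $Y'$. ∎

For $B\subseteq I$, the *trace* of $y$ is its restriction to $B$. The *$B$-profile* of a monomial is the vector that lists, for each trace, the number of factors with this trace. We call $P$ *restricted* if for every $B\subseteq I$, its monomials have at most $2n^{|B|}$ different $B$-profiles.

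**Lemma A.2.** *Let $P\ne0$ be $\ell$-null, restricted, and homogeneous of degree $m$, where $\sqrt n\le m\le n$. Then more than $m^{1.1}$ variables occur in $P$.*

*Proof.* Let $Y$ index the variables that occur, and assume that $|Y|\le m^{1.1}$.

Fix $y\in Y$, and set $b_v=T$ if $y_v=1$ and $b_v=0$ otherwise. As $T\to\infty$, a rescaling of $\partial_b$ converges to $\partial/\partial z_y$. Hence all exponents in $P$ are less than $\ell$.

Apply Lemma A.1 with $\rho=\lceil m^{0.2}\rceil$. We obtain a monomial $M$ with at least $m/2$ factors in a set $Y'$ of affine dimension less than $\rho$. There is a set $B$ of at most $\rho$ coordinates on which the vectors of $Y'$ have distinct traces. So the $B$-profile of $M$ has $a\ge m/(2\ell)$ nonzero entries.

We now repeatedly multiply the coefficient of each monomial by a polynomial in its $B$-profile. We say that a profile *survives* as long as its monomials have nonzero coefficients.

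*Phase 1.* Call a profile *poor* if it has fewer than $a/2$ nonzero entries. One of the $a$ nonzero entries of the profile of $M$ is zero in at least half of the surviving poor profiles. We multiply by this entry, and repeat until no poor profile survives. Note that $M$ survives this phase.

*Phase 2.* Call an entry *low* if it is at most $16\ell$ in at least half of the surviving profiles. Suppose that a low entry is not constant on the survivors. If it exceeds $16\ell$ in some survivor, we eliminate all its values from $0$ to $16\ell$. Otherwise, we eliminate all its values except the least frequent one that occurs. Either step takes a polynomial of degree at most $16\ell+1$, and removes at least half, but not all, of the survivors. We repeat until all low entries are constant.

The entries of each profile sum to $m$, so at most $m/(8\ell)\le a/4$ entries are not low. Since no survivor is poor, there is a set $\mathcal A$ of at least $a/4$ traces whose entries are constant and positive in the resulting polynomial $P^*\neq0$.

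Multiplying by an entry applies the operator $\theta=\sum z_y\,\partial/\partial z_y$, summed over the $y$ with the given trace. The commutator of $\partial_b$ and $\theta$ has constant coefficients, so $\theta$ turns a $q$-null polynomial into a $(q+1)$-null one. Since $P$ is restricted, the two phases take $O(\rho\log n)$ steps. Hence $P^*$ is $q$-null for some $q=O(\ell\rho\log n)\le m^{0.25}$.

Finally, extend each $y$ by one new coordinate for each trace in $\mathcal A$, which indicates whether $y$ has this trace. Rescaling all variables with a trace in $\mathcal A$ by a common nonzero factor only multiplies $P^*$ by a constant. So, by continuity, $P^*$ is also $q$-null with respect to the extended vectors. Apply Lemma A.1 to them with $\rho'=\lceil m^{0.7}\rceil$. Extended vectors with distinct traces in $\mathcal A$ are affinely independent. Hence some monomial of $P^*$ contains at most $\rho'+q|Y|/\rho'=O(m^{0.7})$ traces from $\mathcal A$. However, every monomial of $P^*$ contains all of them, and $|\mathcal A|\ge m/(8\ell)$. This is a contradiction. ∎

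**Lemma A.3.** *Let $P\ne0$ be $\ell$-null, restricted, and homogeneous of degree $r$, where $n^{0.9}\le r\le n$. Then $P$ has at least $n^{r/30}$ monomials.*

*Proof.* Partial derivatives of $P$ are again $\ell$-null and restricted. Consider a nonzero derivative of degree $m>r/2$. By Lemma A.2, one of its variables occurs in at most an $m^{-0.1}$ fraction of its monomials. We differentiate by this variable and repeat. The polynomial stays nonzero for at least $r/2$ steps, so $P$ has at least $(r/2)^{r/20}\ge n^{r/30}$ monomials. ∎

## B Counting completions

From now on, we assume that $G$ and $H$ contradict Theorem 5.2, and we use the notation of Section 4. Let $\Lambda=\ell^{10000}$, so that $\log\Lambda\le0.01\sqrt{\log n}$.

**Lemma B.1.** *There is no copy $K$ and set $W\subseteq V$ such that*

1. *$|W|\ge n/\ell^{100}$,*
2. *$K-W$ has at most $\Lambda^{|W|}$ automorphisms, and*
3. *at most $\Lambda$ nodes of $W$ share any given neighborhood in $V\setminus W$.*

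*Proof.* Assume otherwise, and let $t=|W|$. The permutations of $W$ divide the completions of $K$ at $W$ into orbits. Each orbit is determined by an induced embedding of $K-W$ into $G$ or $H$. Hence there are at most $2\binom nt\Lambda^t\le\Lambda^{2t}$ orbits.

*Removing the edges inside $W$.* Let $\mathcal K$ be the set of completions that have the same edges between $W$ and $V\setminus W$ as $K$. By the third condition, each orbit contains at most $\Lambda^t$ of them, so $|\mathcal K|\le\Lambda^{3t}$. While more than one remains, select a pair of nodes on whose adjacency they disagree, and keep the smaller side. This singles out one graph $K_1\in\mathcal K$ by at most $3t\log\Lambda$ pairs in $W$. By Turán's theorem, there is a set $R\subseteq W$ of size $r\ge t/(7\log\Lambda)$ that contains none of these pairs.

Let $I=V\setminus R$. For a completion $K'$ of $K_1$ at $R$ and $x\in R$, let $y(K',x)\in\{0,1\}^I$ be the neighborhood of $x$ in $I$. Summing over these completions, define
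$$P=\sum_{K'}\mu(K')\prod_{x\in R}z_{y(K',x)} .$$

*$P$ is nonzero.* Suppose that $K'$ has the same monomial as $K_1$. After permuting $R$, it differs from $K_1$ only inside $R$. It then lies in $\mathcal K$ and agrees with $K_1$ on all selected pairs, so it equals $K_1$. Hence all terms with this monomial have the same sign.

*$P$ is $\ell$-null.* We have
$$\partial_b^{\,\ell}P=\ell!\sum_{X\subseteq R,\ |X|=\ell}\ \sum_{K'}\mu(K')\prod_{x\in X}b^{y(K',x)}\prod_{x\in R\setminus X}z_{y(K',x)} .$$
For a fixed $X$, the graphs $K'$ split into classes, each consisting of all completions of one graph at $X$. The second product is constant on each class. So is the first, since the degree of a node in $I$ determines its number of neighbors in $X$. By Lemma 4.1, each class contributes zero.

*$P$ is restricted.* Let $B\subseteq I$. The multiset of the neighborhoods in $B$ of all nodes of $K'$ is determined by the images of the nodes of $B$ under an isomorphism to $G$ or $H$. This leaves at most $2n^{|B|}$ possibilities. The nodes of $I$ contribute a fixed multiset, and the remainder is the $B$-profile.

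*$P$ has at most $\Lambda^{4t}$ monomials.* Each $K'$ is also a completion of $K$ at $W$. Fix a representative of its orbit. Up to permuting $R$, the graph $K'$ is determined by which nodes of this representative play the roles of the nodes in $W\setminus R$. These nodes can be selected as a set in at most $2^t$ ways. Their neighborhoods outside $W$ are prescribed, so the roles can then be assigned in at most $\Lambda^t$ ways. In total, there are at most $\Lambda^{2t}\,2^t\Lambda^t\le\Lambda^{4t}$ monomials.

Lemma A.3 now gives $r\log n\le120\,t\log\Lambda$. Hence $\log n\le840\log^2\Lambda\le0.084\log n$, a contradiction. ∎

## C The structure of a counterexample

### C.1 Sketches

Let $D=\ell^{211}$. A set $Z\subseteq V$ divides the other nodes of a graph $K$ into *cells* according to their neighborhoods in $Z$. We identify a cell with this neighborhood. Let $f$ be a symmetric $0/1$ function on pairs of cells, which we view as a guess for the adjacency of their nodes. The *difference graph* $\Delta$ on $V\setminus Z$ consists of the pairs for which the guess is wrong. Note that $K$ is determined by $K[Z]$, the cell of each node, $f$ and $\Delta$.

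We call $(Z,f)$ a *sketch* of $K$ if $\Delta$ has maximum degree at most $D$. A cell is *small* if it has at most $3D$ nodes, and *large* otherwise. A sketch is *lean* if $|Z|\le n/\ell^{90}$, and *tame* if every component of $\Delta$ meets a small cell.

We can enlarge $Z$ to any set $Z'$. The cells then split and inherit $f$, and the difference graph becomes $\Delta-Z'$. We will use the following observation.

$(*)$ If a node outside $Z'$ has a $\Delta$-neighbor $u\in Z'$, then its new cell is small.

Indeed, all nodes of this new cell are $\Delta$-neighbors of $u$. In particular, enlarging $Z$ preserves tameness.

The *random sketch* of $K$ is defined as follows. Select a uniformly random order of $V$, and independently a uniform integer $\tau\in[\ell^{210},2\ell^{210}]$. Let $Z_0$ consist of the first $\lceil n/\ell^{100}\rceil$ nodes. For two cells of $Z_0$, let $f$ be the adjacency of their first nodes. Within a cell, use its first two nodes. Let $\Delta_0$ be the resulting difference graph. We obtain $Z$ by adding to $Z_0$ all nodes of $\Delta_0$-degree above $\tau$.

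**Lemma C.1.** *The expected number of edges of $\Delta_0$ is $O(\ell^{102}n)$. With probability $1-o(1)$, we have $|Z|\le3n/\ell^{100}$.*

*Proof.* Let $\rho=\ell^{102}$. A node *distinguishes* two other nodes if it is adjacent to exactly one of them. The set $Z_0$ misses a given set of $\rho$ nodes with probability at most $e^{-\ell^2}\le n^{-4}$. So with probability at least $1-n^{-2}$, any two nodes in the same cell are distinguished by fewer than $\rho$ nodes. Fix such a $Z_0$.

For a pair $(u,v)$, let $(u^*,v^*)$ be the pair that defines its guess. If $uv\in\Delta_0$, then $v=u^*$, or $v$ distinguishes $u$ and $u^*$, or $u^*$ distinguishes $v$ and $v^*$. For each $u$, the first two cases cover at most $\rho+1$ nodes $v$. For the third case, fix $v$. Given $v^*$, the node $u^*$ is uniform among the nodes of its cell other than $v^*$. So this case covers $O(\rho)$ nodes $u$ in expectation. This proves the first claim, and the second follows by Markov's inequality. ∎

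Switches within a single cell are easy to describe.

**Lemma C.2.** *In a sketch of a copy, let $X$ consist of $\ell$ nodes of one cell, at pairwise $\Delta$-distance at least $3$. Then a switch at $X$ keeps every node in its cell. Its only effect on $\Delta$ is to reattach each $\Delta$-neighbor of $X$ to exactly one node of $X$, and the partition of these neighbors changes. In particular, each cell contains fewer than $\ell$ isolated nodes of $\Delta$.*

*Proof.* The set $X$ is a clique or an independent set, and remains so by Lemma 4.1. A node outside $X$ that is not a $\Delta$-neighbor of $X$ has $0$ or $\ell$ neighbors in $X$, so its degree forces its edges to stay the same. A $\Delta$-neighbor of $X$ deviates from the guess at exactly one node of $X$, and its degree forces this to remain true. If the partition did not change, then the new graph would be isomorphic to the old one. ∎

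**Lemma C.3.** *Every copy has a sketch that is lean and tame.*

*Proof.* Start from a sketch of $G$ with $|Z|\le3n/\ell^{100}$. Call a component of $\Delta$ *short* if it has between $2$ and $\ell^{102}$ nodes. Suppose that a cell contains $\ell$ nodes from different short components, none of which is a cut node of its component. Then we switch at these nodes.

By Lemma C.2, their $\Delta$-neighbors are redistributed from $\ell$ nonempty parts into at most $\ell$ parts. Hence some new part meets two old ones. Each of the $\ell$ components stays connected without its selected node, so the number of components with at least two nodes decreases. The new components have at most $\ell^{103}$ nodes, so we still have a sketch. We repeat this while possible.

At the end, consider the components that meet no small cell. At most $n/\ell^{102}$ of them have more than $\ell^{102}$ nodes. Each of the others has an isolated node or a non-cut node in a large cell, and each large cell accounts for fewer than $2\ell$ of them. So there are at most $2n/\ell^{102}$ such components in total. We add one node from each to $Z$. By $(*)$, we obtain a tame sketch of some copy $K$, with $|Z|\le4n/\ell^{100}$.

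For the other isomorphism class, let $K'$ be a switch of $K$ at any $\ell$ nodes $X$ outside $Z$. Obtain $Z'$ by adding $X$ and its $\Delta$-neighbors to $Z$. This gives a lean sketch of $K'$ with difference graph $\Delta-Z'$. Each of its components contains a node of an old small cell, or a $\Delta$-neighbor of a node in $Z'\setminus X$. Since $K$ and $K'$ agree outside $X$, the new cell of this node is small in both cases. ∎

### C.2 Almost all nodes lie on paths

**Lemma C.4.** *For every lean sketch of a copy, there is a set of at most $n/\ell^{87}$ bad nodes that contains $Z$ and meets every component of $\Delta$, such that the following holds. Every other node lies in a large cell, has $\Delta$-degree $2$, and has two $\Delta$-neighbors of $\Delta$-degree $2$.*

We call these other nodes *good*.

*Proof.* Let $(Z,f)$ be the given sketch of $K$, and let $(Z_1,f_1)$ be a lean and tame one. Enlarge the latter to $Z^*=Z\cup Z_1$, and denote its difference graph by $\Delta^*$. In this sketch, call a node *rich* if it lies in a small cell, has $\Delta^*$-degree different from $2$, or has a $\Delta^*$-neighbor of such a degree. We claim that the number $a$ of rich nodes is at most $n/\ell^{88}$.

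Assume otherwise. Consider rooted spanning forests of $\Delta^*$ whose roots all lie in small cells; these exist by tameness. If we make every node of a small cell a root, then there are at least as many childless nodes as nodes in small cells. If we instead apply Lemma 4.2 to each component, then the number of childless nodes is at least $1/28$ times the number of the other rich nodes. In one of these two forests, the set $W$ of childless nodes has size at least $a/29$.

Each node of $W$ lies in a small cell or has a $\Delta^*$-neighbor outside $W$. Hence it shares its neighborhood outside $W$ with at most $3D$ nodes of $W$.

An automorphism of $K-W$ that fixes $Z^*$ pointwise preserves the cells and $\Delta^*-W$. Let us reveal its values along the forest, parents first. Each node has at most $3D$ possible images. The parent of a node that is not rich has degree $2$, so the image of this node is forced, apart from a factor of $2$ at each root. Therefore
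$$|\mathrm{Aut}(K-W)|\le n^{|Z^*|}(6D)^{a}\le(12D)^a\le\Lambda^{|W|}.$$
This contradicts Lemma B.1, and proves the claim.

Now let $v$ lie in a large cell $C$ of $Z^*$. By $(*)$, it has no $\Delta$-neighbor in $Z^*$. If $f$ and $f_1$ disagreed on a pair of cells $(C,C')$, then a node of $C'$ would be adjacent in $\Delta\cup\Delta^*$ to all other nodes of $C$. This is impossible, as $|C|>3D$. So $v$ has the same neighbors in $\Delta$ and in $\Delta^*$.

Declare a node outside $Z^*$ good if neither it nor its $\Delta^*$-neighbors are rich. A rich neighbor of a non-rich node has degree $2$, so at most $|Z^*|+3a\le n/\ell^{87}$ nodes are bad. A component of $\Delta$ with only good nodes would be a component of $\Delta^*$ that meets no small cell, contradicting tameness. ∎

### C.3 Words along the paths

In a sketch, consider a non-backtracking walk in $\Delta$ on $k\ge2$ nodes, all of $\Delta$-degree $2$. The sequence of their cells is a *$k$-word*, and the walk is an *occurrence* of this word. For each $k$, there are at most $2n$ occurrences in total, and at most $2k$ through any node. By Lemma C.4, an occurrence that consists of good nodes is a path.

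**Lemma C.5.** *In a lean sketch of a copy, at most $n/\ell^{50}$ different $k$-words occur, for each $2\le k\le\ell^{11}$.*

*Proof.* Assume otherwise. At most $2n/\ell^{51}$ words occur more than $\ell^{51}$ times. For each of the other words, take one occurrence and extend it by the next node. Discard the $O(kn/\ell^{87})$ extended walks that contain a bad node. Each remaining walk meets $O(k)$ others. Hence we can select $t\ge n/\ell^{62}$ disjoint ones, such that those on the same maximal path of good nodes have the same direction. Let $W$ be the set of their last nodes.

Each node of $W$ has a $\Delta$-neighbor of degree $2$ outside $W$, so at most two nodes of $W$ share a neighborhood outside $W$.

An automorphism of $K-W$ that fixes all bad nodes preserves the cells and $\Delta-W$. It maps each selected occurrence to one of at most $\ell^{51}$ occurrences of the same word. From any remaining node, following the direction of its path leads to a selected occurrence or to a bad node of degree $2$ before it reaches $W$. (On paths without a selected walk, use either direction.) So at most a factor of $2$ remains for each selected occurrence and each bad node. Altogether,
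$$|\mathrm{Aut}(K-W)|\le(2n)^{n/\ell^{87}}(2\ell^{51})^t\le\Lambda^t,$$
which contradicts Lemma B.1. ∎

**Lemma C.6.** *Let $j=\ell^6$. In a lean sketch of a copy, no $j$-word occurs more than $n/\ell^3$ times.*

*Proof.* Assume that some word does. Then two of its occurrences overlap in the same direction with an offset $q<3\ell^3$, so the word has period $q$. Select at least $n/\ell^{10}$ disjoint occurrences that consist of good nodes, and call them *stretches*.

In each stretch, select $\ell$ disjoint subpaths, called *windows*, each containing $\ell$ interior nodes spaced $3q$ apart. These $\ell$ nodes lie in the same cell. By Lemma C.2, a switch at them only changes $\Delta$ within the window, and we still have a lean sketch.

If the window is still a path through all its nodes with the same two ends, then its word has changed, since a switch is not isomorphic to the previous graph. Otherwise, the window now contains a node of degree different from $2$, or a whole component of $\Delta$. In this case we say that the stretch is *broken*.

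We process the stretches one after another. In a stretch, we visit the windows in order, and decide for each whether to switch. If some sequence of decisions breaks the stretch, we follow it until this happens. If none does, then the $2^\ell>n$ sequences give pairwise different words, and we select a word that no earlier stretch has received.

Consider the final copy and its sketch. Each broken stretch contains a bad node, so by Lemma C.4 at most $n/\ell^{87}$ stretches are broken. The other stretches have different words, which contradicts Lemma C.5. ∎

## D Proof of Theorem 5.2

Let $X$ be a uniformly random set of $\ell$ nodes. By Lemma 4.1, each class of completions at $X$ has the same probability under a uniform copy of $G$ as under a uniform copy of $H$. Hence we can select copies $K\cong G$ and $K'\cong H$ that are completions of each other at $X$, such that each of them on its own is uniform and independent of $X$.

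Independently, select an order of $V$ and a threshold $\tau$, and use them to build the random sketches of both $K$ and $K'$. Denote the difference graphs by $\Delta$ and $\Delta'$. Let $j=\ell^6$, and let $k=i(j+1)$ for an independent uniform $i\in\{1,\dots,\ell^4\}$. Note that in each of the two graphs, $X$ is independent of the sketch and of $k$.

### D.1 Properties of a random set

We show that the following hold in both graphs with probability $1-o(1)$.

**(a)** *The two sketches are lean and have the same $Z$ and $f$. Moreover, $X\cap Z=\emptyset$ and $\Delta-X=\Delta'-X$.*

Leanness follows from Lemma C.1. Each cell of $Z_0$ contains a bad node or a large cell of $Z$, so there are $O(n/\ell^{87})$ of them. Hence with high probability, in both graphs, $X$ avoids $Z$ and the first two nodes of each cell of $Z_0$. The guess $f$ and the graph $\Delta_0-X$ are then the same for $K$ and $K'$.

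The two $\Delta_0$-degrees of a node outside $X$ differ by at most $\ell$, and only if the node is a $\Delta_0$-neighbor of $X$ in one of the graphs. By Lemma C.1, the expected number of such nodes is $O(\ell^{103})$. So the probability that $\tau$ separates the two degrees of some node is $O(\ell^{104}/\ell^{210})$.

**(b)** *In the difference graph, each node of $X$ has distance more than $2\ell^{11}$ from all bad nodes and from all other nodes of $X$.*

By Lemma C.4, only $O(n/\ell^{76})$ nodes are this close to a bad node. Every other node has only $O(\ell^{11})$ nodes within this distance.

**(c)** *For each $x\in X$ and each direction of its path, the $k$-word that precedes $x$ occurs more than $\ell^{40}$ times. More than $2/3$ of these occurrences continue with the same $j+1$ cells as the one at $x$.*

By Lemma C.5, the first statement fails for at most $n/\ell^{10}$ nodes.

For the second, note that the nodes of degree $2$ induce paths and cycles in the difference graph. Write down the cells along each of them in both directions, and close each path into a cyclic string with an extra separator symbol. These cyclic strings have at most $4n$ positions in total. Let $h_m$ be the entropy of the $m$ symbols that start at a uniformly random position. Then $h_m$ is nondecreasing in $m$, and at most $\log(4n)\le\ell$. So the expectation of $h_{k+j+1}-h_k$ over $k$ is at most $\ell^{-3}$.

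By the chain rule for entropy [5], this difference is the average of $\log(1/p)$ over all positions, where $p$ is the fraction of the occurrences of the first $k$ symbols that continue with the same $j+1$ symbols. By Markov's inequality, the expected number of positions with $p\le2/3$ is $O(n/\ell^3)$. A union bound over $X$ gives (c).

**(d)** *The $j$-words that lead away from different nodes of $X$ are different.*

By Lemma C.6, this fails with probability $O(\ell^2/\ell^3)$.

### D.2 Filling the gaps

Fix an outcome that satisfies (a)–(d). In both graphs, $X$ has no internal edges and exactly $2\ell$ neighbors in the difference graph. We call these neighbors *stubs*.

We first show that the stubs are the same in both graphs. Let $u$ be a stub in $K$. It lies in a large cell, so this cell contains a node $u^*\notin X$ that is a stub in neither graph. In $K$, the numbers of neighbors of $u$ and of $u^*$ in $X$ differ by exactly one. Since $K'$ is a completion of $K$, the same holds in $K'$. Hence $u$ is also a stub in $K'$.

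Now let $x\in X$ have stubs $u$ and $v$ in $K$. Let $x'\in X$ be the $\Delta'$-neighbor of $u$, and let $v'$ be its other stub. The walk of $k$ nodes that ends at $u$ and leads to $x$ lies in $\Delta-X=\Delta'-X$. So the same $k$-word precedes $x$ in $K$ and $x'$ in $K'$.

Occurrences that avoid $X$ and the stubs are common to the two graphs. Hence for any word of length at most $k+j+1$, the numbers of occurrences in $K$ and $K'$ differ by $O(\ell^{12})$. By (c), our $k$-word must therefore continue with the same $j+1$ cells at $x$ and at $x'$.

In particular, the cell of $x$ in $K$ is the cell of $x'$ in $K'$, and the $j$-words that start at $v$ and at $v'$ and lead away from $X$ are equal. Both of these walks lie in $\Delta-X$, and $v'$ is a stub in $K$. By (d), $v'$ is a stub of $x$. Since $v'\ne u$, we get $v'=v$.

Thus $x\mapsto x'$ is a permutation of $X$ that preserves cells and stubs. Together with the identity on $V\setminus X$, it is an isomorphism from $K$ to $K'$. This contradicts $G\not\cong H$, and completes the proof of Theorem 5.2. ∎
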